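# Depth Lower Bounds for Individualization and Refinement at Any Width, under Worst-Case Node Order

Claude

*Autonomous unpublished manuscript*

## Abstract

GNN-IR (Dupty and Lee 2022) extends message passing with layers that select the $k$ top-scoring nodes, individualize and refine each of them, and merge the results. Its authors leave open how it compares with the higher-dimensional Weisfeiler–Leman (WL) tests. Since selection has to break ties, we say that a network separates two graphs if its outputs differ under all orders of their nodes. The standard argument bounds $L$ layers of width $k$ by WL dimension $O(Lk)$, which says nothing once $k$ is linear in the number of nodes $n$. In this work, we remove the width from the bound. Every pair of $n$-node graphs separated by $L$ layers, of any widths and with arbitrary learned functions, is distinguished by WL of dimension $O(L\log^4 n)$. This is optimal up to the factor $\log^4 n$. There is no converse: detecting a 4-clique under all node orders can take $n/16$ layers at any width.

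## 1 Introduction

Graph Neural Networks (GNNs) based on message passing distinguish no more graphs than the 1-WL test (Xu et al. 2019; Morris et al. 2019). Higher-dimensional WL tests are stronger, but their memory grows exponentially with the dimension.

Dupty and Lee (2022) take another route, modeled on isomorphism solvers. A layer of their model, GNN-IR, individualizes $k$ selected nodes in separate branches and merges the refined branches into one graph. The cost is linear in both the depth $L$ and the width $k$, and increasing either one helps in their experiments. They show that the model exceeds 1-WL and note that comparing it with higher dimensions is non-trivial.

The difficulty lies in ties. When the top-$k$ threshold falls inside a class of equal scores, the layer marks a subset that the graph does not determine. A pebble game can follow this choice with $k$ pebbles, which gives dimension $O(Lk)$. At width $n/2$ this bound allows a constant number of layers to separate all graphs.

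In this paper, we prove that a layer is worth at most $O(\log^4 n)$ dimensions, whatever its width. Hence, for *every* pair of $n$-node graphs on which $d$-WL fails, a network that separates the pair under all node orders has depth $\Omega(d/\log^4 n)$. The proof constructs node orders under which each selected set reveals very little. It assumes nothing about the graphs, and in particular they need not have automorphisms.

The result concerns worst-case node orders and does not cover networks that may err on a small fraction of orders. It improves on $O(Lk)$ once $k$ is large compared with $\log^4 n$.

## 2 Related Work

Models that individualize every node have no ties to break, and their relation to WL is well studied. Node-based subgraph GNNs are bounded by 2-WL in our convention (Frasca et al. 2022; Zhang et al. 2023). Soeteman and ten Cate (2025) place nested individualization in the WL hierarchy. These results do not cover a threshold that cuts through a color class. For GNN-IR of general width, the best earlier bound we know is $O(Lk)$. It follows from the folklore fact that individualizing a node costs one dimension (see Kiefer and Neuen 2024).

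Other models become universal by making many arbitrary or random choices (Abboud et al. 2021; Franks et al. 2021; Pellizzoni et al. 2024). In the opposite direction, Neuen and Schweitzer (2018) construct graphs on which IR solvers need exponentially large search trees. Our bound applies to all WL-equivalent pairs, and to merged branches.

Our proof adapts three ideas:

- Lemma 1 is an analog of the bounds on the transitivity of permutation groups (see Babai and Seress 1987).
- The supports of Lemma 2 follow those of Blass, Gurevich and Shelah (1999) and Anderson and Dawar (2017), with WL types in place of automorphisms.
- Lemma 5 splits a set by repeatedly shrinking a second set related to it. This is the scheme of the Design Lemma and Split-or-Johnson routine of Babai (2016); see also Helfgott (2017).

In this work, we must also cut the highly symmetric sets at which Split-or-Johnson stops. We must do so while keeping two non-isomorphic graphs equivalent, with a loss that only adds up over the layers.

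## 3 Preliminaries

Graphs are finite and may carry node and edge attributes. We use the folklore convention for $d$-WL, which corresponds to counting logic with $d+1$ variables.

### 3.1 The WL test and systems of types

Let $G,H$ be graphs on $n\ge2$ nodes. Take disjoint finite sets $\Omega_G\supseteq V(G)$ and $\Omega_H\supseteq V(H)$, called the *sides*. Each tuple is drawn from one side.

A *system of arity $D$* is an equivalence relation $\sim$ on tuples of length at most $D$. Its classes are *types*, and the elements of one type on one side form a *cell*. We require that the empty tuples of the two sides are equivalent and that cells have at most $n$ elements. Equivalent tuples $\bar a\sim\bar b$ must have equal length and satisfy two conditions.

- **(S1)** They have the same equalities, nodes in the same positions, and the same adjacencies and attributes. They stay equivalent if entries are permuted, repeated or dropped in the same way in both.
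- **(S2)** If their length is below $D$, there is a bijection $f$ from the side of $\bar a$ to the side of $\bar b$ with $\bar ax\sim\bar bf(x)$ for all $x$.

If $d$-WL does not distinguish $G$ and $H$, then agreement on all counting formulas with $d+1$ variables is a system of arity $d+1$ on their nodes (Cai, Fürer and Immerman 1992; Hella 1996).

Each cell has a *partner* of the same type and size on the other side. We describe constructions on the side of $G$; (S2) carries them over to $H$.

Tuples $\bar u,\bar v$ are equivalent *over $\bar a$* if $\bar a\bar u\sim\bar a\bar v$. This defines types and cells over $\bar a$. By (S2), if $A$ and $B$ are types over $\bar a$, each type over $\bar a$ inside $A\times B$ is a biregular relation. We call this *regularity*. A cell over $\bar a$ with at least $j$ elements is *$j$-transitive* over $\bar a$ if its injective $j$-tuples are all equivalent over $\bar a$.

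To *fix* equivalent tuples $\bar a,\bar b$ from opposite sides, prefix every tuple with the one from its own side before comparing. This gives a finer system of arity $D-|\bar a|$.

### 3.2 Individualization and refinement

GNN-IR keeps node embeddings $h_v$ and a global state $g$, initialized by message passing and pooling. Each of its $L$ layers has three steps.

1. *Selection.* Node $v$ gets the score $\phi(h_v,g)$. The set $\mathcal I$ consists of the first $k$ nodes by decreasing score, with ties broken by the input order. The width $k$ may depend on $g$.
2. *Individualization and refinement.* For each $i\in\mathcal I$, a branch starts from $h_{i,v}=\psi(h_v,g,[v=i])$. It runs any number of message passing steps and poolings over $v$.
3. *Aggregation.* The new $h_v$ is a function of the old one and the multiset $\{\!\{h_{i,v}:i\in\mathcal I\}\!\}$. Then $g$ is updated from the multiset of new embeddings.

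The output is a function of the final $g$. All functions are arbitrary and may depend on the layer and on $n$. This includes Algorithm 1 of Dupty and Lee with its recurrent selector.

The network *separates* $G$ and $H$ if its outputs on them differ for every choice of the two node orders. Our lower bounds therefore also hold if ties may be broken arbitrarily in each layer.

## 4 Proposed Method

We build the two node orders while the network runs. Throughout, we keep a system on whose types the embeddings are constant. When a threshold falls inside a class, we split the class. Highly symmetric cells, such as a clique, are too expensive to split by fixing elements, so we color them instead. The lemmas of this section are proved in the Appendix.

**Notations:** Put $\lambda=\lfloor\log_2n\rfloor+1$ and $\tau=40\lambda^2$. Then $2^\lambda>n$ and $\tau\ge80\lambda$.

### 4.1 Free cells

High transitivity propagates upwards. This lets a symmetric cell survive many layers.

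**Lemma 1.** *Let $Y$ be $j$-transitive over $\bar a$, with $j\ge\tau$ and $|Y|\ge j+6\lambda$. If the arity is at least $|\bar a|+j+2\lambda+1$, then $Y$ is $(j+1)$-transitive over $\bar a$.*

Two tuples have the same *shape* if corresponding entries lie in the same cell or in partner cells. Let $\mathcal Y$ be a family of cells, each of size at least $2\tau$. It is *free* if any two injective tuples from $\bigcup\mathcal Y$ of the same shape, with at most $\tau$ entries per cell, are equivalent. The elements of these cells and their partners are *free elements*.

From now on we assume that the arity is at least $10(|\mathcal Y|+1)\tau$, which exceeds the length of every tuple used. The proof of Theorem 1 checks this assumption.

The *support* $M(\bar u)$ is the set of free elements $y$, on the side of $\bar u$, whose cell over $\bar u$ is at most half as large as their cell. The definition gives:

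- **(M)** Extending a tuple can only enlarge its support. The type of $\bar u$ determines $|M(\bar u)|$, and the type of $\bar uy$ determines whether $y\in M(\bar u)$.

**Lemma 2.** *Let $\mathcal Y$ be free.*

*(a) The bound of $\tau$ entries can be raised to $\min(|Y|-6\lambda,\,5\tau)$ entries from $Y$, for all $Y\in\mathcal Y$ at once.*

*(b) Let $|\bar u|\le3$ and let $\bar m$ enumerate $M(\bar u)$. Then $|M(\bar u)|<3\lambda$. Injective tuples of free elements outside $M(\bar u)$, of the same shape and with at most $\tau$ entries per cell, are equivalent over $\bar u\bar m$.*

*(c) If $|\bar y|\le\tau$ and $M(\bar y)=\emptyset$, then $\mathcal Y$ stays free when $\bar y$ is fixed.*

### 4.2 States and moves

A *state* consists of a system, a free family and a coloring of the free elements. A color class on one side is a *part*. Each part lies in one cell and has at least $2\tau$ elements. The part of the same color on the other side lies in the partner cell and has the same size. The state is *tidy* if all parts have at least $4\tau$ elements.

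For tuples of length at most three, write $\bar u\approx\bar v$ if $\bar u\bar m\sim\bar v\bar m'$ for some equally colored enumerations $\bar m,\bar m'$ of $M(\bar u),M(\bar v)$. By (M) and (S1), it suffices to find equally colored tuples $\bar m,\bar m'$ with this equivalence such that $\bar m$ contains $M(\bar u)$.

**Lemma 3.** *In every state, $\approx$ is a system of arity three.*

We call the cells of $\approx$ *blocks*, and keep the words cell and type for $\sim$. We change a state by five moves. The first four are applied only to tidy states.

- **Fix $a$.** Choose $b\approx a$ on the other side, witnessed by $a\bar m\sim b\bar m'$. Fix these tuples and remove $\bar m,\bar m'$ from the free cells.
- **Quotient.** Take an equivalence relation on a cell that is a union of types of pairs. Add its classes as new elements on both sides. A *lift* of a tuple replaces each new element by one of its members. Two tuples are equivalent if they have new elements in the same positions and have equivalent lifts.
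- **Declare $Y$.** Suppose that $|Y|\ge4\tau$, that $Y$ is $\tau$-transitive, and that its injective $\tau$-tuples have empty support. Add $Y$ to $\mathcal Y$ as a single part.
- **Cut $P$.** On both sides, recolor the part $P$ as two parts of sizes $\lfloor|P|/2\rfloor$ and $\lceil|P|/2\rceil$.
- **Retire $P$.** Let $P$ be a part with $|P|<4\tau$ in the cell $Y$. If $P=Y$, remove $Y$ from $\mathcal Y$. Otherwise fix enumerations of $P$ and its counterpart, and replace $Y$ by $Y\setminus P$.

The *cost* of a move is the arity it loses.

**Lemma 4.** *Each move gives a state whose blocks refine the old blocks on the old elements. Fix costs $1+|M(a)|\le3\lambda$, Quotient costs $1$, Declare and Cut cost nothing, and Retire costs less than $4\tau$.*

After each of the first four moves, we retire parts until the state is tidy. Only Declare and Cut increase the number of parts, each by one. Charging them $4\tau$ each therefore pays for all retirements.

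### 4.3 Splitting a block

**Lemma 5.** *Let $X$ be a block of a tidy state, with $|X|\ge2$. Moves of total charged cost $O(\lambda^3)$, including at most one Declare, lead to a tidy state in which every block inside $X$ has at most $\frac23|X|$ elements.*

The node orders are built as follows.

> **Algorithm 1: Construction of the node orders**
>
> 1. Start from the WL system, with $\mathcal Y=\emptyset$ and any linear order $\prec$ on the blocks of nodes. Order partner blocks alike.
> 2. For each layer, rank the blocks by decreasing score, breaking ties by $\prec$. While the top-$k$ threshold falls strictly inside a block, apply Lemma 5 to that block. Whenever any block splits, its pieces take its place in $\prec$. Then evaluate the layer.
> 3. Return node orders of $G$ and $H$ that list the blocks in the order $\prec$.

## 5 Analysis

**Permutation invariance:** We do not assume that the network is invariant. Lemma 1 of Dupty and Lee is meant to give invariance on orbit-partitioned inputs, but invariance needs orbits of the *colored* graph, and these are not preserved. For example, individualizing a node of the vertex-transitive Shrikhande graph leaves a color class of size 9, while the stabilizer has order 12. Whenever a network is invariant on $G$ and $H$, separation simply means that its two outputs differ.

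**Expressive power:** Our main result bounds the model independently of its width.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, $n\ge2$ and $d\ge CL\log_2^4n$, and suppose that $d$-WL does not distinguish the $n$-node graphs $G$ and $H$. Then for every GNN-IR of depth $L$, with any widths, there are node orders of $G$ and $H$ on which its outputs are equal.*

*Proof sketch.* The full proof is in the Appendix. Algorithm 1 makes each selected set a union of blocks. A layer with such a selection cannot tell apart nodes of the same block or of partner blocks. Each layer needs at most $2\lambda$ applications of Lemma 5. ∎

In particular, suppose that a depth-$L$ GNN-IR computes a graph invariant correctly under all node orders, on some class of $n$-node graphs. Then WL of dimension $O(L\log^4n)$ determines that invariant on the class.

## 6 Examples

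### 6.1 Recognizing Cai–Fürer–Immerman graphs

A standard argument shows that Theorem 1 is optimal up to the factor $\log^4n$.

**Proposition 1.** *There is a constant $c$ such that, for all $d\ge1$ and $n\ge cd$, a GNN-IR of width one and depth at most $cd$ separates two $n$-node graphs that $d$-WL does not distinguish.*

### 6.2 Detecting 4-cliques

The 3-WL test detects 4-cliques. The next example thus shows that sublinear depth does not subsume 3-WL at any width.

**Proposition 2.** *For every $L$, there are two graphs on $16(L+1)$ nodes, exactly one of which contains a 4-clique, that no GNN-IR of depth $L$ separates.*

Both proofs are in the Appendix.

## 7 Conclusion

Under worst-case node orders, the largest WL dimension that $L\le n$ layers of GNN-IR can overcome is linear in $L$ up to a polylogarithmic factor, at every width. Neither a better selector nor a better aggregator changes this. We do not know whether the factor $\log^4n$ can be replaced by a constant. The trade-off between depth and width for networks that may fail on a small fraction of orders is left for future work.

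## A Appendix: Proofs

We use one fact from group theory, a consequence of Theorem 5.2B of Dixon and Mortimer (1996).

**Fact.** *Let $|U|=N>8$ and $1\le s\le N/4$. A subgroup of $\mathrm{Sym}(U)$ of index less than $\binom Ns$ contains $\mathrm{Alt}(U\setminus W)$ for some $W\subseteq U$ with $|W|<s$.*

### Proof of Lemma 1

All types are taken over $\bar a$. Put $m=|Y|$. Suppose that the injective $(j+1)$-tuples from $Y$ have at least two types. Let $B$ be the rarest, and let $\rho\le1/2$ be its density.

Leave any one position open and fill the others with distinct elements of $Y$. By $j$-transitivity and regularity, exactly $\rho(m-j)$ of the $m-j$ completions lie in $B$. In particular, $\rho\ge1/n$.

Draw a uniformly random injective tuple
$$(b_1,\dots,b_{j+1},\;y_1,\dots,y_\lambda,\;y'_1,\dots,y'_\lambda)$$
from $Y$. Its length is $N=j+1+2\lambda$. Let $\mathcal E$ be the event that $\bar b\in B$ and that, for each $i\le\lambda$, replacing $b_i$ alone by $y_i$ takes $\bar b$ out of $B$.

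Given $\bar b\in B$ and $y_1,\dots,y_{i-1}$, at least $(m-j)/2-\lambda\ge(m-j)/3$ choices of $y_i$ succeed. Hence
$$\Pr[\mathcal E]\ge 3^{-\lambda}/n>6^{-\lambda}.$$

For an upper bound, condition on the set $U$ of entries. The permutations of $U$ that preserve the type of an enumeration form a group $K$. By (S1), $K$ does not depend on the enumeration, and its index is the number of types of enumerations of $U$. The first $j$ entries have one type, and each further entry multiplies the number of types by at most $n$. With $s=2\lambda^2\le N/20$, the index is therefore at most
$$n^{2\lambda+1}<4^s\le\binom Ns.$$

Take $W$ from the Fact. If $b_i,y_i,y'_i\notin W$, then the 3-cycle $(b_i\;y_i\;y'_i)$ lies in $K$, so replacing $b_i$ by $y_i$ preserves the type of $\bar b$. Thus $\mathcal E$ forces all $\lambda$ disjoint triples to meet $W$. The enumeration of $U$ is uniform, so
$$\Pr[\mathcal E]\le(3s/N)^\lambda\le(3/20)^\lambda<6^{-\lambda},$$
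a contradiction. ∎

### Proof of Lemma 2

**(a)** Raise the bound for one cell $Y$ at a time. Let $\bar w$ be an injective tuple from the other cells that obeys their current bounds. Then $Y$ is $\tau$-transitive over $\bar w$. By Lemma 1 it is $\min(|Y|-6\lambda,5\tau)$-transitive over $\bar w$.

Now take injective $\bar w\bar z$ and $\bar w'\bar z'$ of the same shape, with $\bar z,\bar z'$ from $Y$ and within the new bound. Since $\bar w\sim\bar w'$, (S2) gives $\bar z''$ with $\bar w\bar z\sim\bar w'\bar z''\sim\bar w'\bar z'$.

**(b)** Let $\bar z$ be an injective tuple of free elements with at most $\tau+3\lambda$ entries per cell. A *defect* over $\bar u\bar z$ is a pair of disjoint injective tuples of free elements outside $\bar z$ that have the same shape, have length one or two, and are inequivalent over $\bar u\bar z$.

*Claim: there are no $3\lambda$ pairwise disjoint defects over $\bar u\bar z$.* Otherwise, list $\bar z$ followed by the defects, swapping the two halves of each defect or not. This gives tuples $\bar t_\varepsilon$ for $\varepsilon\in\{0,1\}^{3\lambda}$, which are pairwise inequivalent over $\bar u$. They have the same shape and at most $\tau+15\lambda\le2\tau-6\lambda$ entries per cell, so they are equivalent by (a). Choose $\bar u_\varepsilon$ with $\bar u\bar t_\varepsilon\sim\bar u_\varepsilon\bar t_0$. These are $2^{3\lambda}>n^3$ distinct tuples on one side, all equivalent to $\bar u$. This is impossible, since cells have at most $n$ elements.

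First take $\bar z$ empty. A maximal disjoint family of defects of length one covers fewer than $6\lambda$ elements. The uncovered elements of each free cell $Y$ lie in one cell over $\bar u$, which must be $Y\setminus M(\bar u)$. Pairing the elements of $M(\bar u)$ with distinct elements of these large cells gives disjoint defects. Hence $|M(\bar u)|<3\lambda$.

Write $M=M(\bar u)$. Suppose the second assertion fails, and take a failing shape of least length $j$.

If $j=1$, some $Y\setminus M$ splits into several cells over $\bar u\bar m$. For $y,y'\in Y\setminus M$ we have $\bar uy\sim\bar uy'$. Hence $\bar uy\bar m\sim\bar uy'\bar m'$ for some enumeration $\bar m'$ of $M$, so all these cells have the same size. Each contains at most half of $Y\setminus M$, and we can greedily choose $3\lambda$ disjoint defects over $\bar u\bar m$. This contradicts the Claim.

If $j\ge2$, let $\bar w$ fill the first $j-2$ positions of the shape. Let $A,A'$ be the cells of the last two positions, with $M$ and $\bar w$ removed. Each has at least $\tau-3\lambda\ge77\lambda$ elements. By the minimality of $j$ and (S2), both are cells over $\bar u\bar m\bar w$, and the injective pairs in $A\times A'$ have at least two types over $\bar u\bar m\bar w$.

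By regularity, any element lies in at most a $2/(77\lambda)$ fraction of the pairs of each such type. So each type contains a pair avoiding any given $12\lambda$ elements. A greedy choice again gives $3\lambda$ disjoint defects, contradicting the Claim.

**(c)** Fix the entries of $\bar y$ one at a time. Each has empty support in the current system, so (b) shows that $\mathcal Y$ stays free. ∎

### Proof of Lemma 3

Reordering enumerations shows that $\approx$ is an equivalence relation. It refines $\sim$, relates the two empty tuples, and inherits (S1) by (M).

For (S2), let $\bar u\approx\bar v$ have length at most two, witnessed by $\bar m,\bar m'$. Extend $\bar m\mapsto\bar m'$ to a color-preserving bijection $\pi$ between the free elements on the sides of $\bar u$ and $\bar v$.

Let $W$ be a set of fewer than $3\lambda$ free elements outside $M(\bar u)$, enumerated by $\bar w$. By (S2), followed by Lemma 2(b) for $\bar v$,
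$$\bar u\,\bar m\,\bar w\sim\bar v\,\bar m'\,\pi(\bar w).$$
Apply (S2) to this pair of tuples. By (M), the resulting bijection $x\mapsto x'$ restricts to a bijection
$$\{x:M(\bar ux)=M(\bar u)\cup W\}\longrightarrow\{x':M(\bar vx')=M(\bar v)\cup\pi(W)\},\tag{1}$$
and $\bar ux\approx\bar vx'$ for these $x$. As $W$ varies, the sets in (1) partition the two sides in question. The union of the restricted maps is the required bijection. ∎

### Proof of Lemma 4

*Fix.* The element $b$ exists by Lemma 3. The reduced family is free by Lemma 2(b). Each part loses fewer than $3\lambda$ elements, equally many on both sides.

Each element of an old support $M(u)$ has a cell over $u$ of size below $3\lambda$. So it is either among the fixed support elements or in the new support of $u$. The fixed support elements are equally colored on the two sides. Appending them to a new witness of $u\approx v$ therefore gives an old witness.

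*Quotient.* By (S2), the same types define an equivalence relation on the partner cell, and all classes on both sides have one size. Suppose two tuples of length at most $D-1$ have equivalent lifts. Then every lift of the first is equivalent to a lift of the second: change one entry at a time, using (S2) and then (S1). Hence the new relation is transitive, and it inherits (S1).

For (S2), apply the old (S2) to equivalent lifts. This matches the extensions by old elements. It also shows that the numbers of extensions of each type by new elements agree, after dividing by the common class size. Types and supports of old tuples do not change.

*Declare.* The old family is free over every injective $\tau$-tuple from $Y$ by Lemma 2(c), and all these tuples are equivalent. So the enlarged family is free. Supports can only grow, so blocks are refined.

*Cut.* The new parts have at least $2\tau$ elements, and the coloring becomes finer.

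*Retire.* Suppose $P=Y$. By (S2), a new witness of $u\approx v$ extends to $M(u)\cap Y$. Since $Y$ and its partner have a single color, the extension is an old witness.

Otherwise $|Y\setminus P|\ge2\tau$, so $|P|+\tau\le\min(|Y|-6\lambda,5\tau)$. By Lemma 2(a), the two enumerations are equivalent and the reduced family is free. Blocks are refined as for Fix. ∎

### Proof of Lemma 5

Call a subset of $X$ *big* if it has more than $\frac23|X|$ elements. We stop at the first tidy state with no big block.

**A big block with nonempty supports.** Suppose the elements of a big block $Z$ have nonempty supports. Some part $P$ then meets all these supports in the same number $t$ of elements, with $1\le t<3\lambda$.

Apply (1) with $\bar u=\bar v$ the empty tuple of $G$, and with $\pi$ any permutation of $P$. It shows that, for uniform $z\in Z$, the set $M(z)\cap P$ is a uniform $t$-subset of $P$.

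Cut $P$ into $P_1,P_2$, and draw such a subset one element at a time. As $|P|\ge4\tau$, the last draw lands in each half with conditional probability at least $1/3$. So $|M(z)\cap P_1|$ takes no value with probability above $2/3$. This number is constant on the new blocks, so no big block remains.

We finish in this way whenever possible. We may thus assume that, in every tidy state reached, the big block has empty supports and is therefore a cell. In particular, $X$ starts as a cell and remains a union of cells. Let $Z$ denote the big cell of the current system. If there is none, there is no big block either.

**Linked cells.** Call a cell $Y$ *linked* if $Z\times Y$ contains at least two types. The cell $Z$ is linked, because $|Z|\ge2$. By regularity, a singleton is never linked.

*Persistence: if $Y$ is linked, then in any finer system that still has a big cell $Z'$, some cell inside $Y$ is linked.* Indeed, let $R\subseteq Z\times Y$ be a type of density at most $1/2$. Choose $z\in Z'$ and $y$ with $(z,y)\in R$. The element $y$ has at most $|Z|/2$ neighbors in $R$, so some $z'\in Z'$ is not one of them. Hence the new cell of $y$ is linked.

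Each of the next two steps costs $O(\lambda)$. Applied to a linked cell $Y$, it either ends the process or produces a linked cell of size at most $|Y|/2$.

**Step A: the elements of $Y$ have nonempty supports.** Take $y\in Y$ and $w\in M(y)$, and fix $w$. Since the elements of $Z$ have empty supports, $Z$ is still a cell over $w$. By regularity, $Z$ is not a cell over $y$, so the cell of $y$ over $w$ is linked.

That cell lies in $\{y'\in Y:w\in M(y')\}$. By regularity between $Y$ and the cell of $w$, this set has at most $3\lambda|Y|/(4\tau)\le|Y|/2$ elements. Persistence covers any retirements.

**Step B: $Y$ is not 2-transitive.** If there is no big cell over some $y\in Y$, fix $y$ and stop. Otherwise let $Z(y)$ be the big cell over $y$. These sets are proper subsets of $Z$, all of one size. The relation $Z(y)=Z(y')$ is an equivalence relation on $Y$ and a union of types.

If this relation is not equality, apply Quotient. The new cell has at most $|Y|/2$ elements. It is linked, since the type of $(z,[y])$ determines whether $z\in Z(y)$.

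If it is equality, take any $y\in Y$. The set $Y\setminus\{y\}$ contains at least two cells over $y$, so one of them, $Y'$, has size at most $|Y|/2$. For $y'\in Y'$, the sets $Z(y)$ and $Z(y')$ are big, distinct and of equal size. So $Z(y)$ has elements both inside and outside $Z(y')$. Therefore $Y'$ is linked in the system obtained by fixing $y$ alone, whose big cell is $Z(y)$. Apply the move Fix to $y$ and use persistence.

**Combining the steps.** Start with $Y=Z$. While $|Y|\ge4\tau$, proceed as follows.

If Declare applies to $Y$, apply it. Since $Y$ is linked, the elements of $Z$ now have nonempty supports, and at most one Cut finishes the proof.

Otherwise, let $j\le\tau$ be least such that $Y$ is not $j$-transitive or some injective $j$-tuple from $Y$ has nonempty support.

- If $Y$ is $j$-transitive, fix $j-1$ of its elements. The rest of $Y$ is a cell whose elements have nonempty supports.
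- If not, then $j\ge2$. Fix $j-2$ of its elements. The rest of $Y$ is a cell that is not 2-transitive.

By the choice of $j$, each of these elements has empty support when it is fixed. So these moves cost at most $\tau$ in total and cause no retirements. Unless the process has ended, the rest of $Y$ is linked, by persistence and because singletons are not linked. Apply Step A or Step B to it.

Each round costs $O(\tau)$ and at least halves $|Y|$, so there are at most $\lambda$ rounds. Once $|Y|<4\tau$, fix all elements of $Y$, at cost at most $12\tau\lambda$. No cell inside $Y$ can then be linked, so by persistence no big cell remains.

We used at most one Declare and one Cut. The total charged cost is $O(\tau\lambda)=O(\lambda^3)$. ∎

### Proof of Theorem 1

Run Algorithm 1. Call node orders *compatible* if they list the blocks in the order $\prec$. We maintain the following invariant between layers.

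*The embeddings and global states computed so far are the same for all compatible orders. The two global states are equal, and $u\approx v$ implies $h_u=h_v$.*

It holds initially, since (S1) and (S2) make message passing and pooling respect $\approx$. Refining blocks preserves it, because orders compatible with the refined $\prec$ were compatible before.

Consider a layer. Scores are constant on each block together with its partner, and the width is the same in both graphs. Under compatible orders, the selected set consists of whole blocks and a proper piece of at most one block $X$. After Lemma 5 is applied to $X$, only a block inside $X$ can contain the threshold. A singleton cannot contain it strictly, so the loop ends after at most $2\lambda$ applications. The selected sets of $G$ and $H$ are then unions of corresponding blocks, for all compatible orders.

We claim that $(i,v)\approx(i',v')$ implies $h_{i,v}=h_{i',v'}$ throughout the layer, for selected $i,i'$. This holds at the start of the branches by (S1). For a message passing step, Lemma 3 gives a bijection $x\mapsto x'$ with $(i,v,x)\approx(i',v',x')$. It matches the neighbors of $v$ with those of $v'$, together with their attributes and branch embeddings. The same bijection handles pooling within the branch.

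If $v\approx v'$, Lemma 3 also gives a bijection $i\mapsto i'$ with $(i,v)\approx(i',v')$. It preserves selection, so the aggregated multisets at $v$ and $v'$ agree. Partner blocks have equal sizes, so the new global states agree too. This restores the invariant, and after $L$ layers the outputs are equal.

It remains to check the arity. Lemma 5 is used at most $2L\lambda$ times, at total cost $O(L\lambda^4)$. At all times $|\mathcal Y|\le2L\lambda$, so the reserve $10(|\mathcal Y|+1)\tau$ is $O(L\lambda^3)$. Since $\lambda\le2\log_2n$, the initial arity $d+1$ covers both when $C$ is large enough. ∎

### Proof of Proposition 1

Cai, Fürer and Immerman (1992) give, for an absolute constant $c$, non-isomorphic graphs on at most $cd$ nodes that $d$-WL does not distinguish. Pad both with isolated nodes to size $n$. This preserves both properties.

In layer $l$, select one unstamped node of positive degree and stamp it with $l$. In the last layer, each node also collects the stamps of its neighbors. The multiset of these records describes the input up to isomorphism. So the outputs differ under all orders. ∎

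### Proof of Proposition 2

The Shrikhande graph and the $4\times4$ rook's graph are both strongly regular with parameters $(16,6,2,2)$. Only the second contains a 4-clique. Let $G$ consist of $L+1$ Shrikhande graphs, and let $H$ consist of $L$ Shrikhande graphs and one rook's graph.

Order $G$ so that each component is an interval, and run the network on it. Call a component *intact* if every layer so far has selected all of it or none of it. For a component $Q$, let $H_Q\cong H$ be the ordered graph obtained by placing the rook's graph on the nodes of $Q$.

Label a pair $(i,v)$ by recording which entries lie in $Q$ and the identity of those that do not. If both lie in $Q$, also record whether they are equal, adjacent or neither. By strong regularity, the multiset of labels $(i,x)$ over the neighbors $x$ of $v$ depends only on the label of $(i,v)$, in the same way in $G$ and $H_Q$. The same holds for pooling, and for aggregation over a set that contains all or none of $Q$.

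By induction, while $Q$ is intact, the runs on $G$ and $H_Q$ have equal selections, node embeddings and global states, and all nodes of $Q$ share one embedding.

The nodes of an intact component therefore tie and are consecutive in the ranking. So each layer cuts at most one intact component. After $L$ layers, some $Q$ is still intact, and the outputs on $G$ and $H_Q$ are equal. ∎
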